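# Do the Direct and Factored Methods Need the Same Features? Approximation Bounds for Mean-Volatility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two general methods for evaluating a policy under the mean-volatility objective. The direct method learns one value function, whose reward depends on the policy. The factored method learns two value functions with fixed rewards and combines them. Since errors in the two components may cancel, the direct method appears to ask less of its features. We determine how much less, for finite discounted MDPs and linear spaces containing the constants, with errors measured in the supremum norm over all stationary randomized policies.

Let $d$ be the number of features, and let $\Delta>0$ be the range of the normalized expected return over policies. For a fixed positive risk parameter, the factored error is at most $d/\Delta^3$ times the direct error, up to logarithms and a polynomial in the horizon. In particular, the two methods are exact for the same feature spaces. An MDP built from a Cauchy matrix attains the ratio $d/\Delta^3$ for $\Delta$ up to order $1/\sqrt{\log d}$. As an application, action-value features that are exact for the direct method suffice to find a globally near-optimal policy from polynomially many calls to a generative model, regardless of the numbers of states and actions.

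**Keywords:** Reinforcement Learning, Risk Aversion, Reward Volatility, Linear Function Approximation, Realizability.

# Introduction

The mean-volatility objective [3] trades the expected return of a policy against the variance of its per-step reward. It can be handled with risk-neutral tools after a reward transformation, but the transformation involves the expected return of the policy being evaluated. Eldowa [1], and then Eldowa, Bisi and Restelli [2], analyzed two ways around this difficulty. The *direct method* transforms the rewards and learns the resulting value function. The *factored method* learns the value functions of the reward and of its square, and assembles the transformed value function from them.

Those works concentrate on estimation errors, but their bounds also contain approximation errors, and these differ between the methods. The factored bound [1, Theorem 4.2] pays for both components. The direct bound [1, Theorem 5.2] pays for only one combination of them per policy. For a single policy, the second requirement is clearly weaker. During optimization, however, one set of features has to serve many policies. We therefore ask: *if the features serve the direct method at every policy, must they also serve the factored method?*

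The answer matters for control. Features suited to the direct method describe each policy under its own transformed reward, which is what a gradient step needs. A global search has to evaluate policies under the transformed rewards of other policies.

## Contributions

The results concern finite MDPs, a positive risk parameter, and $d$-dimensional feature spaces containing the constants. Errors are uniform over states (or state-action pairs) and over stationary randomized policies.

- We bound the factored error by $\tilde O(d/\Delta^3)$ times the direct error, with polynomial dependence on the horizon. No mixing or coverage assumption is needed. Hence, unless all policies have the same expected return, one error vanishes exactly when the other does.
- We construct MDPs, with $\Delta$ up to order $1/\sqrt{\log d}$, in which the ratio is $\Omega(d/\Delta^3)$. The dependence on both $d$ and $\Delta$ is thus sharp up to logarithms.
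- Given a generative model and action-value features, we obtain a global optimality guarantee whose only structural assumption is a small direct error.

## Outline

- Chapter 1 defines the two errors and reviews related approaches.
- Chapter 2 proves the upper bound.
- Chapter 3 gives the matching example.
- Chapter 4 applies the upper bound to policy optimization.

# Chapter 1. Problem Setting: Two Approximation Errors

## 1.1 The Mean-Volatility Objective

Consider a finite MDP $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ with deterministic rewards satisfying $|R|\le1$, and with $\gamma\in(0,1)$. Fix $\lambda>0$, and put
$$H:=\frac1{1-\gamma},\qquad \Lambda:=1+4\lambda .$$

Let $\Pi$ be the set of stationary randomized policies. For $\pi\in\Pi$, let $P^\pi$ be its state transition matrix and $G^\pi:=(I-\gamma P^\pi)^{-1}$. Its discounted state distribution is $p^\pi:=(1-\gamma)(G^\pi)^\top\mu_0$. Its value functions for a reward $r$ are $V_r^\pi$ and $Q_r^\pi$, and its advantage function is $A^\pi_r:=Q^\pi_r-V^\pi_r$. We omit the subscript when $r=R$, and write $f(s,\sigma):=\sum_a\sigma(a|s)f(s,a)$.

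The normalized expected return $J_\pi$ and the volatility $\nu_\pi^2$ are the mean and variance of $R(s,a)$ when $s\sim p^\pi$ and $a\sim\pi(\cdot|s)$. The objective is $\eta_\pi:=J_\pi-\lambda\nu_\pi^2$. We write $J_{\min},J_{\max}$ for the extreme values of $J_\pi$, and $\Delta:=J_{\max}-J_{\min}\le2$.

For $y\in[-1,1]$, define $R_y:=R-\lambda(R-y)^2$. Then $|R_y|\le\Lambda$, and
$$(1-\gamma)\,\mu_0^\top V^\pi_{R_y}=\eta_\pi-\lambda(J_\pi-y)^2. \tag{1.1}$$

## 1.2 The Direct and Factored Errors

To cover both kinds of critic, we let $F$ stand for either $V$ or $Q$ throughout. Expanding $R_y$ gives the factorization of [1]:
$$F^\pi_{R_y}=(1+2\lambda y)F^\pi_R-\lambda F^\pi_{R^2}-\lambda Hy^2\mathbf 1. \tag{1.2}$$
The transformed value function $F_\pi^\lambda$ is the case $y=J_\pi$.

Let $\mathcal F$ be a $d$-dimensional space of functions on the domain of $F$, with $\mathbf 1\in\mathcal F$. We use $\|\cdot\|$ for the supremum norm and its induced matrix norm, and set $\operatorname{dist}(f):=\min_{f'\in\mathcal F}\|f-f'\|$. The two errors are
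$$\xi_{\rm dir}:=\max_{\pi\in\Pi}\operatorname{dist}(F^\lambda_\pi),\qquad
\xi_{\rm fac}:=\max_{\pi\in\Pi}\Big[(1+2\lambda)\operatorname{dist}(F^\pi_R)+\lambda\operatorname{dist}(F^\pi_{R^2})\Big].$$
The weights are those of [1, Theorem 4.2]. With $\zeta:=\max_\pi\operatorname{dist}(F^\pi_R)\le H$, identity (1.2) gives
$$\xi_{\rm dir}\le\xi_{\rm fac}\le\xi_{\rm dir}+2(1+2\lambda)\zeta. \tag{1.3}$$
Our task is therefore to bound $\zeta$.

Note that [1] measures errors in mean square, and its actor-critic uses a parametric policy class. Our uniform notion is stronger, and is the one customary in planning with linear features [8].

## 1.3 Related Approaches

The actor-critic guarantees of [1, 2] concern stationary points of $\eta$. Identity (1.1) underlies the alternating method of [4] and the search over $y$ of Xia and Ma [5]. The latter finds a global optimum for the average-reward version of the problem by solving tabular MDPs.

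With function approximation, the global convergence analysis of [6] assumes that the expected return of the iterates approaches that of a risk-averse optimum at a given rate. Guarantees for concave utilities of the occupancy measure, such as [7], do not apply because $\eta$ is convex in that measure.

In the risk-neutral case, uniform approximation of all action-value functions suffices for planning [8]. The geometry of the set of value functions is studied in [9], and the idea of treating separately the states where actions barely matter appears in [10]. We are not aware of an earlier bound on the factored error in terms of the direct one.

# Chapter 2. A General Bound on the Factored Error

In this chapter, $\lesssim$ and $O(\cdot)$ hide only absolute constants. We fix $\xi\in(0,\Lambda]$ with $\xi_{\rm dir}\le\xi$, and set
$$\varepsilon:=\frac\xi\Lambda,\qquad n:=\Big\lceil H\Big(2+\log\frac H\varepsilon\Big)\Big\rceil,\qquad\kappa:=1+\frac1n. \tag{2.1}$$
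Thus $n\ge2H$, $H\gamma^n\le\varepsilon$, $\kappa^n\le3$, and $\kappa\gamma\le1-\frac1{2H}$.

## 2.1 The Problem

Call $w$ a *witness* if $w\perp\mathcal F$ and $\|w\|_1\le1$. By duality, $\operatorname{dist}(f)$ is the maximum of $w^\top f$ over witnesses. Given a witness, define
$$q(\pi):=w^\top F^\pi_R,\qquad h(\pi):=w^\top F^\lambda_\pi=(1+2\lambda J_\pi)\,q(\pi)-\lambda w^\top F^\pi_{R^2}.$$
We know that $|h|\le\xi$ on $\Pi$, and we want to show that $q$ is small.

The argument rests on the product $J_\pi q(\pi)$ in $h$. It contributes a rank-one term to the Hessian of $h$, and the remaining terms cannot cancel its diagonal. The size of this effect depends on the *sensitivity*
$$g(\pi):=\sum_sp^\pi_s\max_a|A^\pi(s,a)|.$$
We first bound $q$ at sensitive policies, and then pass from an arbitrary policy to a sensitive one.

## 2.2 Bounding the Derivatives

Fix $\pi,\pi'\in\Pi$. For $x\in\mathbb R^{\mathcal S}$, let $X:=\operatorname{diag}(x)$ and
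$$\pi_x(\cdot|s):=(1-x_s)\pi(\cdot|s)+x_s\pi'(\cdot|s).$$
We use the following quantities:

- $\alpha_s:=A^\pi(s,\pi')$, which satisfies $\|\alpha\|\le2H$;
- $\beta_s:=A^\pi_{R_y}(s,\pi')$ at $y=J_\pi$, which satisfies $\|\beta\|\le2\Lambda H$;
- $K:=\gamma(P^{\pi'}-P^\pi)G^\pi$, which satisfies $\|K\|\le2H$;
- $E:=I$ if $F=V$, and $E:=\gamma P$ if $F=Q$, so that $F_r^\sigma-F_r^\pi=E(V_r^\sigma-V_r^\pi)$;
- $p:=p^\pi$, and $c:=c^\pi:=(EG^\pi)^\top w$, which satisfies $\|c\|_1\le H$.

**Lemma 2.1.** *If $\pi_x$ is a policy, then with $T:=(I-XK)^{-1}X$,*
$$J_{\pi_x}=J_\pi+p^\top T\alpha,\qquad q(\pi_x)=q(\pi)+c^\top T\alpha,$$
$$h(\pi_x)=h(\pi)+c^\top T\beta+2\lambda\,(p^\top T\alpha)\big(q(\pi)+c^\top T\alpha\big).$$

*Proof.* The performance difference identity [11] states that
$$V_r^\sigma-V_r^\pi=G^\sigma A^\pi_r(\cdot,\sigma). \tag{2.2}$$
We have $A_r^\pi(\cdot,\pi_x)=XA^\pi_r(\cdot,\pi')$ and $I-\gamma P^{\pi_x}=(I-XK)(G^\pi)^{-1}$. Hence $V_r^{\pi_x}-V_r^\pi=G^\pi TA^\pi_r(\cdot,\pi')$. Taking $r=R$ gives the first two formulas. For the third, take $r=R_{J_\pi}$ and note that, by (1.2), $h(\pi_x)=w^\top F^{\pi_x}_r+2\lambda(J_{\pi_x}-J_\pi)q(\pi_x)$. $\square$

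Since $T=X+XKX+\cdots$ near $x=0$, the linear and quadratic terms of $h(\pi_x)$ are $\ell^\top x$ and $x^\top Bx$, where, with $q=q(\pi)$,
$$\ell_u:=c_u\beta_u+2\lambda q\,p_u\alpha_u,\qquad
B_{uv}:=(c_u\beta_v+2\lambda q\,p_u\alpha_v)K_{uv}+2\lambda\,c_u\alpha_u\,p_v\alpha_v. \tag{2.3}$$
For a matrix $M$, let $\|M\|_{\infty\to1}:=\max_{\|x\|,\|z\|\le1}|z^\top Mx|$.

**Lemma 2.2.** *For all $\pi,\pi'\in\Pi$ and every witness:*

*(i) $\|\ell\|_1\lesssim n^2\xi$ and $\|B+B^\top\|_{\infty\to1}\lesssim n^4\xi$.*

*(ii) $\sum_s|c^\pi_s|\max_a|A^\pi(s,a)|\lesssim n^2(\zeta+\varepsilon)$ and $g(\pi)\lesssim n^2(\Delta+\varepsilon)$.*

*Proof.* Fix $x\in[0,1]^{\mathcal S}$ and $r\in\{R,R^2\}$. The matrix $P^{\pi_{tx}}$ and the vector $r(\cdot,\pi_{tx})$ are affine in $t$. Their norms are at most $\kappa$, both on $[0,1]$ and on the complex disc $|t|\le1/(2n)$. On these sets, the series
$$V_r^{\pi_{tx}}=\sum_{j\ge0}(\gamma P^{\pi_{tx}})^j\,r(\cdot,\pi_{tx})$$
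is bounded by $3H$. The terms with $j<n$ form a polynomial of degree at most $n$, and the remainder is at most $3H(\kappa\gamma)^n\le9\varepsilon$.

It follows that $J_{\pi_{tx}}=O(1)$ and $w^\top F_r^{\pi_{tx}}=O(H)$. They are polynomials of degree at most $n$ up to remainders $O(\varepsilon/H)$ and $O(\varepsilon)$, respectively. Thus $h(\pi_{tx})$ is a polynomial of degree at most $2n$ up to a remainder $O(\xi)$. Since $|h|\le\xi$ on $\Pi$, Lemma A.1 gives
$$|\ell^\top x|\lesssim n^2\xi,\qquad|x^\top Bx|\lesssim n^4\xi.$$
For $x,z\in[0,1]^{\mathcal S}$ with midpoint $\bar x$, we have
$$z^\top(B+B^\top)x=4\bar x^\top B\bar x-x^\top Bx-z^\top Bz.$$
Splitting signed vectors into positive and negative parts now proves (i).

For (ii), apply Lemma A.1 to $q(\pi_{tx})$ and $J_{\pi_{tx}}-J_\pi$, which are bounded on $[0,1]$ by $\zeta$ and $\Delta$. This bounds $\sum_s|c_s\alpha_s|$ and $\sum_sp_s|\alpha_s|$. Finally, choose $\pi'$ to maximize every $|\alpha_s|$. $\square$

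## 2.3 Bounding the Error at a Sensitive Policy

Deducing a bound on the diagonal of $B$ from Lemma 2.2 alone would cost a factor $|\mathcal S|$. The next proof avoids this by showing that a suitable block of $B$ is close to a matrix of rank $O(d)$.

**Proposition 2.1.** *For every witness and every $\pi\in\Pi$,*
$$|q(\pi)|\,g(\pi)^3\lesssim\Lambda\lambda^{-2}n^5d\,\xi.$$

*Proof.* Choose $\pi'$ to maximize every $|\alpha_s|$, so that $g:=g(\pi)=\sum_sp_s|\alpha_s|$. If $\lambda|q|g\le2\|\ell\|_1$, the claim follows from Lemma 2.2(i) and $g\le2H$. Assume the opposite.

*Step 1: choosing a block.* Call $s$ *good* if $|\ell_s|<\lambda|q|p_s|\alpha_s|$ and $|\alpha_s|\ge g/4$. States violating the first condition contribute at most $g/2$ to $\sum_sp_s|\alpha_s|$, and states violating the second contribute at most $g/4$. Good states therefore contribute at least $g/4$. By (2.3), they satisfy
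$$|c_s\beta_s|>\lambda|q|p_s|\alpha_s|>0. \tag{2.4}$$

Partition the good states according to the integers $i,j\ge0$ for which
$$2^i\le\frac{4|\alpha_s|}{g}<2^{i+1},\qquad2^{-j-1}<\frac{|\beta_s|}{2\Lambda H}\le2^{-j}.$$
Since $\sum_{i,j\ge0}2^{-(i+j)/2}<12$, some class $U$ satisfies $\sum_{s\in U}p_s|\alpha_s|\ge2^{-(i+j)/2}g/48$. On this class, (2.4) gives $|c_s|\ge2^{i+j}\lambda|q|g\,p_s/(8\Lambda H)$. Consequently,
$$\Big(\sum_{s\in U}\sqrt{2\lambda|c_s|p_s\alpha_s^2}\Big)^2\gtrsim\frac{\lambda^2|q|g^3}{\Lambda H}. \tag{2.5}$$

*Step 2: a low-rank approximation.* For every witness and every $\|x\|\le1$,
$$\ell^\top x=w^\top\big(EG^\pi X\beta+2\lambda(p^\top X\alpha)F^\pi_R\big).$$
By Lemma 2.2(i) and duality, $EG^\pi X\beta$ is within $O(n^2\xi)$ of $\mathcal F+\mathbb RF_R^\pi$.

There is a linear map $S$ with $\|S\|\le2$ and $SE=\gamma(P^{\pi'}-P^\pi)$. For $F=V$, it is that matrix itself. For $F=Q$, it is $f\mapsto f(\cdot,\pi')-f(\cdot,\pi)$. Applying $S$ shows that all the vectors $KX\beta$ with $\|x\|\le1$ are within $O(n^2\xi)$ of one subspace of dimension at most $d+1$.

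From now on, restrict all vectors, matrices and this subspace to the coordinates in $U$. Put $L:=K\operatorname{diag}(\beta)$ and $C:=\operatorname{diag}(c)$. Let $\tilde L$ be $L$ followed by the orthogonal projection onto the subspace, in the inner product with weights $|c_s|>0$. Then $\operatorname{rank}\tilde L\le d+1$. For $\|x\|\le1$, the weighted Euclidean norm of $(L-\tilde L)x$ is $O(\|c\|_1^{1/2}n^2\xi)$. By Cauchy–Schwarz,
$$\|C(L-\tilde L)\|_{\infty\to1}\lesssim\|c\|_1n^2\xi\le n^3\xi. \tag{2.6}$$

*Step 3: a commutator.* Let $Z:=\operatorname{diag}(\beta_s/\alpha_s)$. The choice of $U$ gives $\|Z\|\,\|Z^{-1}\|\le4$. Substituting $2\lambda qp_u=(\ell_u-c_u\beta_u)/\alpha_u$ in (2.3), we obtain
$$B=CL-ZCLZ^{-1}+B^{(1)}+B^{(2)},$$
where
$$B^{(1)}_{uv}:=2\lambda c_u\alpha_up_v\alpha_v,\qquad B^{(2)}_{uv}:=\ell_uK_{uv}\frac{\alpha_v}{\alpha_u}.$$
Here $\|B^{(2)}\|_{\infty\to1}\le2\|\ell\|_1\|K\|\lesssim n^3\xi$. Define
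$$\tilde B:=C\tilde L-ZC\tilde LZ^{-1}+B^{(1)}.$$
By (2.6) and Lemma 2.2(i), $\|\tilde B+\tilde B^\top\|_{\infty\to1}\lesssim n^4\xi$. The rank of $\tilde B+\tilde B^\top$ is at most $4d+6$.

Since $Z$ is diagonal, the first two terms of $\tilde B$ cancel on the diagonal, leaving $\tilde B_{ss}=2\lambda c_sp_s\alpha_s^2$. Lemma A.2 therefore bounds the left side of (2.5) by $O(dn^4\xi)$. The claim follows because $H\le n$. $\square$

## 2.4 Passing to a Sensitive Policy

The sensitivity can vanish even when $\Delta$ is large, for example when reward is earned only after a long sequence of correct actions. We need to steer such a policy toward states where actions matter, while changing its values very little.

Fix $\pi$. For $U\subseteq\mathcal S$, let $\Pi_U$ be the set of policies that agree with $\pi$ outside $U$. Define $\psi_U$ by the optimal stopping equation
$$\psi_U(s)=\max_{\sigma\in\Pi_U}\max\big\{|A^\pi(s,\sigma)|,\ \kappa\gamma(P^\sigma\psi_U)(s)\big\}. \tag{2.7}$$
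The right side is a monotone contraction, so the solution is unique and $0\le\psi_U\le\psi_{\mathcal S}\le2H$. Put $\bar\psi_U:=(1-\gamma)\mu_0^\top\psi_U$.

For $\sigma\in\Pi_U$, we have $\gamma P^\sigma\psi_U\le\psi_U/\kappa$. Summing a geometric series and using (2.2) gives
$$G^\sigma\psi_U\le2n\,\psi_U,\qquad|J_\sigma-J_\pi|\le2n\,\bar\psi_U. \tag{2.8}$$

**Lemma 2.3.** *For every $U\subseteq\mathcal S$ and $\theta\in(0,\frac12]$, there is $\tau\in\Pi_U$ such that*
$$|V^\tau-V^\pi|\le\theta\psi_U\ \text{ pointwise},\qquad g(\tau)\ge\frac\theta{2n}\Big(\frac{\bar\psi_U}3-2\varepsilon\Big).$$

*Proof.* Write $\psi=\psi_U$, and let $\sigma\in\Pi_U$ attain the maximum in (2.7) at every state. Let $z$ be the fixed point of the contraction
$$z\mapsto\operatorname{clip}_{[-\theta\psi,\,\theta\psi]}\big(A^\pi(\cdot,\sigma)+\gamma P^\sigma z\big),$$
where clipping is coordinatewise. Let $W:=\{s:|z(s)|=\theta\psi(s)\}$.

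Since $|\gamma P^\pi z|\le\theta\psi/\kappa$, the number $z(s)$ lies between $\gamma P^\pi z(s)$ and $A^\pi(s,\sigma)+\gamma P^\sigma z(s)$. Also, $A^\pi(s,\pi)=0$. We can therefore mix $\pi$ and $\sigma$, state by state, into a policy $\tau\in\Pi_U$ with $z=A^\pi(\cdot,\tau)+\gamma P^\tau z$. Outside $W$ no clipping occurs, and we take $\tau=\sigma$ there. By (2.2), $z=V^\tau-V^\pi$, which proves the first claim.

For $s\in W$,
$$|A^\tau(s,\pi)|=|\gamma P^\pi z(s)-z(s)|\ge\Big(1-\frac1\kappa\Big)\theta\psi(s)\ge\frac{\theta\psi(s)}{2n}. \tag{2.9}$$
For $s\notin W$, we have $|A^\pi(s,\sigma)|\le|z(s)|+|\gamma P^\sigma z(s)|<2\theta\psi(s)\le\psi(s)$. By (2.7), this forces $\psi(s)=\kappa\gamma P^\tau\psi(s)$.

Run $\tau$ from $\mu_0$, and let $N$ be the hitting time of $W$. Iterating the last equality gives
$$\mu_0^\top\psi=\mathbb E\big[(\kappa\gamma)^{N\wedge n}\psi(s_{N\wedge n})\big]\le3\,\mathbb E\big[\gamma^N\psi(s_N);N<\infty\big]+6H\gamma^n.$$
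Counting only the visit at time $N$ in $g(\tau)$, and using (2.9), gives
$$g(\tau)\ge\frac{(1-\gamma)\theta}{2n}\,\mathbb E\big[\gamma^N\psi(s_N);N<\infty\big].$$
The last two displays prove the second claim. $\square$

A bound linear in $\xi$ requires a choice of $\theta$ that does not shrink with $\zeta$. We obtain one by choosing $U$ carefully.

**Proposition 2.2.** *Suppose that $\zeta\ge\varepsilon$ and $\Delta\ge100n\varepsilon$. For every witness and every $\pi\in\Pi$, there is $\tau\in\Pi$ with*
$$|q(\tau)-q(\pi)|\le\zeta/2,\qquad g(\tau)\gtrsim\Delta/n^8.$$

*Proof.* Apply Lemma 2.3 with $U=\mathcal S$ and $\theta=\frac12$, and compare with Lemma 2.2(ii). This gives $\bar\psi_{\mathcal S}\le C_1n^3\Delta$ for an absolute constant $C_1$. Set $\chi:=1/(8C_1n^4)$.

Choose $\pi'$ with $|J_{\pi'}-J_\pi|\ge\Delta/2$, and define $\Gamma_x(s):=Q^{\pi_x}(s,\pi')-Q^{\pi_x}(s,\pi)$. By Brouwer's theorem, the continuous map
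$$x\mapsto\operatorname{clip}_{[0,1]}\big(x+|\Gamma_x|-\chi\psi_{\mathcal S}\big)$$
has a fixed point $x\in[0,1]^{\mathcal S}$. Put $\sigma:=\pi_x$ and $U:=\{s:x_s>0\}$. Then
$$|\Gamma_x|\ge\chi\psi_{\mathcal S}\ \text{ on }U,\qquad(1-x)|\Gamma_x|\le\chi\psi_{\mathcal S}\ \text{ on }\mathcal S. \tag{2.10}$$

We have $A^\sigma(\cdot,\pi')=(1-x)\Gamma_x$. Thus (2.2), (2.8) and (2.10) give $|J_{\pi'}-J_\sigma|\le2n\chi\bar\psi_{\mathcal S}\le\Delta/4$, and so $|J_\sigma-J_\pi|\ge\Delta/4$. Since $\sigma\in\Pi_U$, (2.8) yields $\bar\psi_U\ge\Delta/(8n)$. The policy $\tau$ that Lemma 2.3 provides for this $U$ therefore satisfies
$$g(\tau)\ge\frac\theta{2n}\Big(\frac\Delta{24n}-\frac\Delta{50n}\Big)\ge\frac{\theta\Delta}{100n^2}.$$

Now let $f:=(I-\gamma P^\sigma)(V^\tau-V^\pi)$. Outside $U$, the policies $\pi,\sigma,\tau$ coincide, so $f=0$ there. On $U$, (2.10) gives
$$|f(s)|\le2\theta\psi_{\mathcal S}(s)\le\frac{2\theta}\chi|\Gamma_x(s)|\le\frac{4\theta}\chi\max_a|A^\sigma(s,a)|.$$
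Moreover, $q(\tau)-q(\pi)=w^\top EG^\sigma f=(c^\sigma)^\top f$. Lemma 2.2(ii), applied at $\sigma$, then shows that $|q(\tau)-q(\pi)|\lesssim\theta n^6\zeta$. Taking $\theta$ to be a small absolute constant times $n^{-6}$ proves both claims. $\square$

## 2.5 The Full Bound

**Theorem 2.1 (Factored Error Bound).** *In the setting of Chapter 1, let $F$ be $V$ or $Q$. Suppose that $\xi_{\rm dir}\le\xi$ with $\xi\in(0,\Lambda]$, and let $n=\lceil H(2+\log(H\Lambda/\xi))\rceil$. Then*
$$\zeta\,\Delta^3\lesssim\Lambda\lambda^{-2}n^{29}d\,\xi. \tag{2.11}$$
*In particular, if $\Delta>0$, then*
$$\xi_{\rm fac}\lesssim\Big(\frac\Lambda\lambda\Big)^2n^{29}\,\frac d{\Delta^3}\,\xi .$$

*Proof.* If $\zeta<\varepsilon$ or $\Delta<100n\varepsilon$, then $\zeta\le H$ and $\Delta\le2$ give $\zeta\Delta^3\lesssim n^2\varepsilon$. This implies (2.11), since $\Lambda\ge\lambda$.

Otherwise, choose a policy $\pi$ and a witness with $q(\pi)=\zeta$. Proposition 2.2 provides $\tau$ with $q(\tau)\ge\zeta/2$ and $g(\tau)\gtrsim\Delta/n^8$. Applying Proposition 2.1 at $\tau$ gives (2.11). The second bound follows from (1.3). $\square$

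The bound does not involve the numbers of states and actions. The factor $n$ is the horizon up to a logarithm, and we have not optimized its exponent.

**Corollary 2.1.1 (Exact Features).** *If $\Delta>0$, then*
$$\operatorname{span}\{\mathbf 1,F^\lambda_\pi:\pi\in\Pi\}=\operatorname{span}\{\mathbf 1,F^\pi_R,F^\pi_{R^2}:\pi\in\Pi\}.$$

*Proof.* One inclusion follows from (1.2). For the other, take $\mathcal F$ to be the left side, so that $\xi_{\rm dir}=0$, and let $\xi\to0$ in Theorem 2.1. $\square$

# Chapter 3. A Matching Example

The proof of Proposition 2.1 suggests how to make the bound tight: a commutator should cancel the rank-one term everywhere except on the diagonal. Cauchy matrices have this property, as is familiar from Calogero–Moser systems [12]. A resolvent identity from the theory of integrable operators [13] extends the cancellation to all orders. In this chapter, we realize this algebra in an MDP. Constants may depend on $\gamma$ and $\lambda$.

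## 3.1 The Environment

Put $m:=\gamma H/4$ and $b:=\min\{1,\lambda\}\,m/8$. The parameters are an integer $k\ge1$, a number $q_0\in(0,b]$, and a scale $D>0$. For $u,v\in\{1,\dots,k\}$, define
$$\alpha_u:=D,\qquad\beta_u:=b\Big(1+\frac uk\Big),\qquad p_u:=\frac1{Hk},\qquad c_u:=-\frac{2\lambda q_0p_u\alpha_u}{\beta_u},$$
$$K_{uv}:=\frac{2\lambda D^2}{Hb\,(u-v)}\quad(u\ne v),\qquad K_{uu}:=0.$$
With $Z:=\operatorname{diag}(\beta_u/\alpha_u)$, these satisfy
$$\beta=Z\alpha,\qquad Zc=-2\lambda q_0p,\qquad ZK-KZ=2\lambda\,\alpha p^\top-\frac{2\lambda D}{Hk}I. \tag{3.1}$$

We have $\|K\|\le4\lambda D^2(1+\log k)/(Hb)$ and $\|c\|_1\le2\lambda q_0D/(Hb)$. Hence there is $D_0=D_0(\gamma,\lambda)>0$ such that $D\le D_0/\sqrt{1+\log k}$ implies
$$D\le b,\qquad\|K\|\le\gamma/16,\qquad\|c\|_1\le\gamma/16.$$
We assume this from now on. Let $Y:=\sum_{j\ge1}|K|^j$, with the absolute value taken entrywise. Then $Y$ is symmetric and nonnegative, $\|Y\|\le\gamma/8$, and $|K(I-Y)|\le|K|+|K|Y=Y$.

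The MDP has two actions, $+$ and $-$. Its states are:

- decision states $1,\dots,k$, with reward $0$;
- two probe states $s_+,s_-$, with reward $0$;
- three absorbing states $o_+,o_0,o_-$, with rewards $1,0,-1$.

For each non-absorbing state-action pair, the table specifies a vector $\varrho$ of transition probabilities to the decision states, and two targets $t_1,t_2$.

| Pair | $\varrho$ | $t_1$ | $t_2$ |
|---|---|---|---|
| $(u,\pm)$ | row $u$ of $\frac1\gamma\big(Y\pm K(I-Y)\big)$ | $\pm D$ | $m\pm(D-\beta_u)/\lambda$ |
| $s_+$, either action | positive part of $\frac2\gamma(I-Y)c$ | $q_0$ | $m+q_0/\lambda$ |
| $s_-$, either action | negative part of $\frac2\gamma(I-Y)c$ | $-q_0$ | $m-q_0/\lambda$ |

In every row, $\varrho\ge0$, $\|\varrho\|_1\le\frac14$, and $|t_1|,|t_2-m|\le m/4$. The pair moves to $o_\pm$ with probability
$$\frac{t_2-\gamma m\|\varrho\|_1\pm t_1}{2\gamma H}\in\Big[\frac1{32},\frac3{16}\Big], \tag{3.2}$$
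and to $o_0$ with the remaining probability. The initial distribution is $(I-Y)\mathbf 1/k$ on the decision states, with the remaining mass on $o_0$.

The features aggregate the two probe states and are otherwise tabular. Thus $\mathcal F$ consists of the functions that take a single value on the probe states, or on their four state-action pairs. Its dimension is $k+4$ for $F=V$, and $2k+7$ for $F=Q$.

## 3.2 Analyzing the Two Errors

**Theorem 3.1 (Lower Bound).** *Fix $\gamma\in(0,1)$ and $\lambda>0$. For every $k\ge1$, $q_0\in(0,b]$ and $0<D\le D_0/\sqrt{1+\log k}$, the MDP above satisfies, for both $F=V$ and $F=Q$,*
$$\frac DH\le\Delta\le\frac{4D}H,\qquad\xi_{\rm fac}\ge q_0,\qquad\xi_{\rm dir}\le\frac{16\lambda^2}{H^2b}\cdot\frac{q_0D^3}k.$$
*Consequently, $\xi_{\rm fac}\ge c_0\,(d/\Delta^3)\,\xi_{\rm dir}$ for some $c_0=c_0(\gamma,\lambda)>0$.*

*Proof.* Let $\pi$ be the uniform policy, and let $\pi'$ always play $+$. Substitute $V^\pi=0$ and $V^\pi_{R^2}=m$ on the decision states into the Bellman equations. By (3.2), this gives $Q^\pi=t_1$ and $Q^\pi_{R^2}=t_2$ at every pair in the table. At each decision state these average to $0$ and $m$, so the Bellman equations hold. In particular, $J_\pi=0$.

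Let $w$ put weight $\pm\frac12$ on $s_\pm$, paired with a fixed action if $F=Q$. This is a witness with $q(\pi)=q_0$ and $h(\pi)=0$. Hence $\xi_{\rm fac}\ge q_0$. Moreover, $\operatorname{dist}(F^\lambda_\sigma)=|h(\sigma)|$ for every policy $\sigma$.

The probe states are never entered, and the absorbing states are never left. The decision block of $G^\pi$ is therefore $(I-Y)^{-1}$. It follows from the table and the choice of $\mu_0$ that, on the decision states, the quantities $\alpha,\beta,p,c,K$ of Section 2.2 are those of Section 3.1.

Actions matter only at decision states. Thus every policy has the same values as some $\pi_x$ with $x\in[-1,1]^k$, extended by zero elsewhere. By Lemma 2.1 and (3.1),
$$h(\pi_x)=c^\top\big(TZ-ZT+2\lambda\,T\alpha p^\top T\big)\alpha.$$
When $X$ is invertible on the decision states, $T^{-1}=X^{-1}-K$. Since $X$ commutes with $Z$, this gives $ZT-TZ=T(ZK-KZ)T$. The identity extends to all $x$ by continuity. Using (3.1) again,
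$$h(\pi_x)=\frac{2\lambda D}{Hk}\,c^\top T^2\alpha. \tag{3.3}$$
The bound on $\xi_{\rm dir}$ follows from $\|T\|\le2$ and $\|c\|_1\le2\lambda q_0D/(Hb)$.

Finally, $|J_{\pi_x}|=|p^\top T\alpha|\le2D/H$. For $x=\pm\mathbf 1$ we have $\|T\mp I\|\le\frac12$, so $\pm J_{\pi_x}\ge D/(2H)$. These inequalities give the bounds on $\Delta$. $\square$

Small variants show that two hypotheses of Corollary 2.1.1 cannot be dropped.

- **The expected return must vary.** Delete the decision states and start from $o_0$. Then $\Delta=0$ and $\xi_{\rm dir}=0$, while $\xi_{\rm fac}\ge q_0$.
- **Randomized policies must be included.** For $k=1$, (3.3) reads $h(\pi_x)=h_1x^2$ with $h_1=O(D^3)$. For small $D$, we may add $2h_1/\lambda$ to the target $t_2$ of $s_+$, which changes $h$ to $h_1(x^2-1)$. The direct error then vanishes at every deterministic policy, although $\Delta>0$ and $\xi_{\rm fac}\ge q_0$.

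# Chapter 4. An Application of the Bound to Global Optimization

We now take $F=Q$. The learner knows the features, can sample from $\mu_0$, and can request the reward and a next state at any state-action pair.

## 4.1 Bounding the Error Under a Fixed Transformation

A search over $y$ evaluates policies under rewards $R_y$ other than their own. The relevant error is
$$\xi_{\rm fix}:=\max_{\pi\in\Pi}\ \max_{y\in[J_{\min},J_{\max}]}\operatorname{dist}(Q^\pi_{R_y}).$$
Unlike $\xi_{\rm fac}$, it can be bounded without a lower bound on $\Delta$.

**Proposition 4.1.** *Under the assumptions of Theorem 2.1,*
$$\xi_{\rm fix}\lesssim\xi+\min\Big\{\frac{\Lambda\,n^{29}d\,\xi}{\lambda\Delta^2},\ \big(\lambda\Lambda\,n^{31}d\,\xi\big)^{1/3}\Big\},$$
*where the first entry is infinite if $\Delta=0$. In particular, $\xi_{\rm dir}=0$ implies $\xi_{\rm fix}=0$.*

*Proof.* By (1.2), $\xi_{\rm fix}\le\xi+2\lambda\Delta\zeta$. The first entry follows from (2.11). The second follows from (2.11) and $(\lambda\Delta\zeta)^3\le\lambda^3H^2\zeta\Delta^3$. For the last claim, let $\xi\to0$. $\square$

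The cube root cannot be improved in a bound that is uniform in $\Delta$. In the example of Chapter 3 with $q_0=b$, the uniform policy gives $\xi_{\rm fix}\ge2\lambda bJ_{\max}\ge\lambda bD/H$, whereas $d\,\xi_{\rm dir}=O(D^3)$.

## 4.2 The Algorithm

We use the following result of Lattimore, Szepesvári and Weisz [8, Section 6]. Suppose that rewards lie in $[0,1]$, and that the action-value function of every policy is uniformly within $\epsilon$ of a known $d$-dimensional space. Then their approximate policy iteration (API) returns, with probability at least $1-\delta$, a policy whose value is within $O(H^2\sqrt d\,\epsilon)$ of optimal at every state. It uses a fixed budget of $\tilde O(dH^4/\epsilon^2)$ samples. Here $\tilde O$ hides logarithms of $d$, $H$, $1/\epsilon$ and $1/\delta$.

Combining API with a search over $y$, in the spirit of [5], gives the following procedure.

**Algorithm 4.1** Global Mean-Volatility Policy Iteration

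1. **Input:** features, $\lambda$, $\gamma$, accuracy $\epsilon\in(0,1)$, confidence $\delta\in(0,1)$.
2. Choose a grid $\mathcal Y\subset[-1,1]$ of size $O(H/\epsilon)$ that comes within $\epsilon/H$ of every point of $[-1,1]$.
3. For each $y\in\mathcal Y$, run API with reward $(R_y+\Lambda)/(2\Lambda)$, accuracy $\epsilon$ and confidence $\delta/2$. Call its output $\hat\pi_y$.
4. Estimate every $\eta_{\hat\pi_y}$ to within $\Lambda\epsilon$ by Monte-Carlo simulation, with total failure probability $\delta/2$.
5. **Output:** the policy $\hat\pi$ with the largest estimate.

**Theorem 4.1 (Global Bound).** *Suppose that $\xi_{\rm fix}\le\Lambda\epsilon$. Then Algorithm 4.1 uses $\tilde O(dH^5/\epsilon^3)$ samples and, with probability at least $1-\delta$,*
$$\max_{\pi\in\Pi}\eta_\pi-\eta_{\hat\pi}\lesssim\Lambda H\sqrt d\,\epsilon.$$

*Proof.* Let $\pi^*$ maximize $\eta$, and take $y\in\mathcal Y$ with $|y-J_{\pi^*}|\le\epsilon/H$. By (1.2), every policy satisfies
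$$\operatorname{dist}(Q^\pi_{R_y})\le\xi_{\rm fix}+2\lambda\epsilon\le2\Lambda\epsilon.$$
Since $\mathbf 1\in\mathcal F$, the hypothesis of API holds for the rescaled reward at this $y$. Applying (1.1) twice, we get, with probability at least $1-\delta/2$,
$$\eta_{\hat\pi_y}\ge(1-\gamma)\mu_0^\top V^{\hat\pi_y}_{R_y}\ge\eta_{\pi^*}-\lambda\epsilon^2-O(\Lambda H\sqrt d\,\epsilon).$$
The final selection loses at most $2\Lambda\epsilon$.

For Step 4, write $\eta_\pi=J_\pi+\lambda J_\pi^2-\lambda(1-\gamma)\mu_0^\top V^\pi_{R^2}$. It suffices to estimate the two normalized returns to within $\epsilon$. By Hoeffding's inequality, $\tilde O(\epsilon^{-2})$ trajectories of length $\tilde O(H)$ per policy are enough. Summing the budgets over the grid gives the sample count. $\square$

**Corollary 4.1.1 (Global Complexity).** *If $\xi_{\rm dir}=0$ for $F=Q$, then for every $\epsilon'\in(0,1)$, Algorithm 4.1 finds an $\epsilon'$-optimal mean-volatility policy with probability at least $1-\delta$, using $\tilde O(\Lambda^3d^{5/2}H^8/\epsilon'^3)$ samples.*

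*Proof.* Proposition 4.1 gives $\xi_{\rm fix}=0$. Apply Theorem 4.1 with $\epsilon$ equal to a small constant times $\epsilon'/(\Lambda H\sqrt d)$. $\square$

When only a bound $\xi_{\rm dir}\le\xi$ is known, Proposition 4.1 tells us how to choose $\epsilon$. With the other parameters fixed, the resulting suboptimality is $\tilde O(\xi^{1/3})$. It improves to $\tilde O(\xi)$ given a fixed positive lower bound on $\Delta$.

# Conclusions

We compared the features required by the direct and factored methods when they must serve all stationary randomized policies uniformly. If the expected return depends on the policy, exact representation is the same requirement for both methods. With approximate features, the direct error can be smaller by a factor of order $d/\Delta^3$. For fixed $\gamma$ and $\lambda$, no larger saving is possible, up to logarithms. It follows that action-value features that describe each policy only under its own transformed reward already support global optimization with a generative model.

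## Future Work

- The power of the horizon in Theorem 2.1 is large, and the correct power remains open.
- Our proof uses the supremum norm and state-by-state changes of the policy. It does not cover on-policy mean square errors or restricted policy classes.
- The cube root in Proposition 4.1 is sharp for the approximation error. We have not shown that every planning algorithm must incur it, nor that the sample count of Theorem 4.1 is optimal.

# Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let $f=f_0+f_1$, where $f_0$ is a real polynomial of degree at most $2n$, and $f_1$ is defined on $[0,1]$ and analytic near the disc $|t|\le1/(2n)$. Suppose that $|f|\le u$ on $[0,1]$, and that $|f_1|\le u$ on both $[0,1]$ and the disc. Then $|f'(0)|\lesssim n^2u$ and $|f''(0)|\lesssim n^4u$.*

*Proof.* Markov's inequality [14] states that a polynomial $\phi$ of degree at most $N$ satisfies $\max_{[0,1]}|\phi'|\le2N^2\max_{[0,1]}|\phi|$. Apply it once and twice to $f_0$, which is bounded by $2u$ on $[0,1]$. For $f_1$, Cauchy's estimates give $|f_1'(0)|\le2nu$ and $|f_1''(0)|\le8n^2u$. $\square$

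**Lemma A.2.** *Every real square matrix $M$ satisfies*
$$\Big(\sum_s\sqrt{|M_{ss}|}\Big)^2\le2\operatorname{rank}(M)\,\|M\|_{\infty\to1}.$$

*Proof.* Grothendieck's factorization [15, Theorem 5.3] gives $M=D_1ND_2$. Here $D_1,D_2$ are nonnegative diagonal matrices with $\operatorname{tr}D_i^2=1$, and the spectral norm of $N$ is at most $2\|M\|_{\infty\to1}$.

Set to zero the rows and columns of $N$ at which $D_1$ and $D_2$, respectively, vanish. This does not increase the spectral norm, and it ensures that $\operatorname{rank}N=\operatorname{rank}M$. By Cauchy–Schwarz,
$$\Big(\sum_s\sqrt{|M_{ss}|}\Big)^2\le\operatorname{tr}(D_1D_2)\sum_s|N_{ss}|\le\sum_s|N_{ss}|.$$
The last sum is at most the nuclear norm of $N$, which is at most its rank times its spectral norm. $\square$
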